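# The Approximation Threshold of Heterogeneous Multi-Resource Allocation from a Common Starting Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of routing resources of $k$ types to demands, each of which pays a reward if a prescribed subset of the types attends it at a fixed time and place. When all resources start at one location, Baxter, Keskinocak, and Singh gave a $k$-approximation algorithm and a hardness factor of $k^{1/2-\epsilon}$. We show that the threshold is exactly $(k+1)/2$ for every fixed $k\ge2$. Every larger ratio is attainable in polynomial time, and no smaller ratio is attainable unless NP has randomized subexponential-time algorithms. When $k$ is part of the input, we obtain the ratio $(k+5)/2$. Finally, we give a $(k+1)$-approximation algorithm for arbitrary starting locations.

## 1. Introduction

In this paper, we study the approximability of $mRmD$, the heterogeneous multi-resource allocation problem of Baxter et al. (2022). Each demand needs several kinds of resources to be present together, as when a home visit requires both a nurse and an aide. A planner chooses which demands to meet and routes the resources accordingly.

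Let $k$ be the number of resource types. For instances with a common starting location, Baxter et al. (2022, Theorems 8 and 3) gave a $k$-approximation algorithm and ruled out the ratio $O(k^{1/2-\epsilon})$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. We improve both bounds until they meet at $(k+1)/2$. For example, the threshold for two resource types is $3/2$.

Our lower bound uses the assumption of Khot (2006),
$$\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}\big(2^{n^\gamma}\big).\tag{H}$$
This is stronger than $\mathrm{NP}\not\subseteq\mathrm{ZPP}$. Our algorithmic results are unconditional.

Section 2 reviews related work. Sections 3 and 4 describe the problem and its linear relaxation. Section 5 states the lower bound, and Section 6 presents the algorithms. Section 7 treats arbitrary starting locations, and Section 8 concludes. The lower bound is proved in the Appendix.

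## 2. Literature Review

Baxter et al. (2022) also proved that $mRmD$ is NP-hard for $k\ge2$, and gave coloring-based and bicriteria guarantees. Baxter et al. (2023) studied capacity planning under stochastic demand. We know of no later improvement of the ratio $k$. Our algorithms build on their idea of letting other types follow the routes of one leading type.

If starting locations may differ, $mRmD$ contains $k$-dimensional matching: place one resource at each element and one simultaneous demand at each hyperedge. The hardness factor $k/(12+\epsilon)$ of Lee et al. (2024) therefore applies for large $k$. Two recent preprints (arXiv:2612.06893 and arXiv:2612.07662) sharpen that result; the former states conditional factors up to $(1-\epsilon)k/4$. This embedding needs distinct starting locations, and it cannot give more than $(k+1)/3$ because of the algorithm of Cygan (2013).

A similar ratio arises for Max 2-CSP of degree $d$. It has a $(d+1)/2$-approximation and is hard to approximate within $(1/2-o(1))d$ (Lee and Manurangsi 2024, Minzer and Zheng 2024). Like those papers, we use random sparsification, an idea due to Trevisan (2001); ours takes the form of a random lift (Amit and Linial 2002). The added difficulty here is that resources of one type are interchangeable, so they may concentrate on a small part of the instance.

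Our reduction also draws on constant-degree polynomial encodings of subexponential size (Khot 2006), zero testing by ideal membership (Ben-Sasson and Sudan 2008), multilayered constraint systems (Dinur et al. 2005), and grid arrangements of pairwise constraints (Marx 2007). It invokes the low-degree test of Harsha et al. (2024).

## 3. Problem Description

There is a set $D$ of demands and a set $R=\{1,\dots,k\}$ of types, with $m_r$ units of type $r$. Demand $d$ pays $w_d\ge0$ if one unit of each type in the nonempty set $M_d\subseteq R$ attends it from time $\tau_d$ for a duration $\Delta_d>0$. As in Baxter et al. (2022), we use the triangle inequality for the travel times $f$. Let $D^r=\{d:r\in M_d\}$, and let $OPT$ denote the maximum total reward.

Write $i\prec j$ if $\tau_i+\Delta_i+f_{ij}\le\tau_j$. This is a partial order, and the demands served by one unit form a chain. A unit *sent along* a chain serves those demands of the chain that request its type.

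Except in Section 7, all units have the same starting location. We delete the demands that cannot be reached from it, so that any unit can be sent along any chain. We may assume that $1\le m_1\le\dots\le m_k\le|D|$.

**Definition 1.** An $\alpha$-approximation algorithm runs in polynomial time and returns a feasible solution of reward at least $OPT/\alpha$.

## 4. Linear Programming Formulation

We relax the flow formulation of Baxter et al. (2022). For each type $r$, form the network on $D^r$ whose arcs are given by $\prec$, with a source and a sink joined to every node. Let $x^r$ be a nonnegative flow of value at most $m_r$ in this network, and let $x^r(d)$ be the flow through $d$. The relaxation is
$$\max\Big\{\sum_{d}w_dy_d:\ 0\le y_d\le1,\quad y_d\le x^r(d)\ \text{ for } r\in M_d\Big\}.$$
Its value is at least $OPT$. Let $(x,y)$ be an optimal solution.

**Lemma 1.** For each type $r$, one can compute in polynomial time a distribution, of polynomial support, on lists $(C_{r,1},\dots,C_{r,m_r})$ of disjoint, possibly empty chains such that $\Pr[d\in C_{r,j}]\ge y_d/m_r$ for all $d\in D^r$ and all $j$.

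*Proof.* Split each demand node into an arc and add a return arc from the sink to the source. The circulations lying between $\lfloor x^r\rfloor$ and $\lceil x^r\rceil$ form an integral polytope. Hence $x^r$ can be written as a convex combination of polynomially many integral ones. A circulation drawn from this combination visits $d$ with probability $\min\{1,x^r(d)\}\ge y_d$. Decompose it into at most $m_r$ chains, remove repeated demands, pad with empty chains, and apply a uniformly random cyclic shift. ∎

Suppose that $r\in M_d$ and that every type in $M_d$ is sent along $C_{r,j}$ for each $j\in J$, where $J$ is independent of the lists. Then $d$ is met with probability at least $y_d\,\mathbb E|J|/m_r$. We say that $d$ receives *coverage* $\mathbb E|J|/m_r$.

## 5. Complexity Results

**Theorem 1.** Assume (H). For every fixed $k\ge2$ and $\epsilon>0$, $mRmD$ with $k$ types has no $\big(\frac{k+1}2-\epsilon\big)$-approximation algorithm. This holds even if all units have the same starting location, all types have the same number of units, all rewards and durations equal one, and every demand requests at most two types.

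*Proof.* See the Appendix. ∎

The reduction is from 3-coloring and produces an instance with $T$ time steps and $m$ units per type. If the graph is 3-colorable, the units can keep separating and meeting new partners, and they earn $\frac{k+1}2mT$. Otherwise, meetings of units that arrive from different places contribute almost nothing, and the reward is at most about $mT$.

## 6. Approximation Algorithms

Table 1 lists the guarantees.

**Table 1. Approximation guarantees**

| Result | Ratio | Number of types | Starting locations |
|---|---|---|---|
| Baxter et al. (2022) | $k$ | any | same |
| Theorem 2 | $(k+1)/2+\epsilon$ | fixed | same |
| Theorem 3 | $(k+5)/2$ | any | same |
| Theorem 4 | $k+1$ | any | any |

We first treat units as divisible.

**Definition 2.** A *plan* assigns a mass $\nu(r,Z)\ge0$ to each pair with $r\in Z\subseteq R$, such that $\sum_r\sum_{Z\ni p}\nu(r,Z)\le m_p$ for every type $p$. The mass represents the number of chains of the *leader* $r$ that are traveled by a *team* with types $Z$. For nonempty $M\subseteq R$, let
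$$\operatorname{cov}_\nu(M)=\max_{r\in M}\frac1{m_r}\sum_{Z\supseteq M}\nu(r,Z).$$

The next lemma inserts the types from the most plentiful to the scarcest. The auxiliary plan $\kappa$ marks the teams that the next type will join if it does not lead.

**Lemma 2.** There is a random pair of plans $\kappa\le\nu$, with at most $2^k$ outcomes, in which $\kappa$ has total mass at most $m_1$ and every nonempty $M\subseteq R$ satisfies
$$\mathbb E\operatorname{cov}_\nu(M)\ge\frac2{k+1},\qquad \mathbb E\operatorname{cov}_\kappa(M)\ge\frac{m_1}{k\,m_{\min M}}.$$

*Proof.* For $k=1$, both plans put mass $m_1$ on $(1,\{1\})$. For $k\ge2$, let $(\nu',\kappa')$ be the pair for types $2,\dots,k$, and put $\kappa''=(m_1/m_2)\kappa'$. Then $\kappa''$ has mass at most $m_1$. For $1\notin M$,
$$\mathbb E\operatorname{cov}_{\nu'}(M)\ge\frac2k,\qquad \mathbb E\operatorname{cov}_{\kappa''}(M)\ge\frac{m_1}{(k-1)m_{\min M}}.$$

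For $0<c\le1$, define a plan $\lambda_c$ with leader 1 as follows. Spread mass $cm_1$ uniformly over $z\in(0,cm_1]$, and give $z$ the team $\{1\}\cup\{p>1:m_p\ge2z\}$. This plan uses at most $m_p/2$ of each type $p>1$. Now choose one of two branches.

- With probability $\frac{k-1}{k+1}$, type 1 *follows*. Obtain $\nu$ from $\nu'$ by adding type 1 to the teams in the portion $\kappa''$. Let $\kappa$ be this enlarged portion.
- With probability $\frac2{k+1}$, type 1 *leads*. Set $\nu=\frac12\nu'+\lambda_1$ and $\kappa=\frac{k-1}{2k}\kappa''+\lambda_{(k+1)/(2k)}$.

In both branches $\nu$ is a plan, $\kappa\le\nu$, and $\kappa$ has mass at most $m_1$.

If $1\notin M$, the two expectations are at least
$$\Big(\frac{k-1}{k+1}+\frac1{k+1}\Big)\frac2k=\frac2{k+1},\qquad
\Big(\frac{k-1}{k+1}+\frac{k-1}{k(k+1)}\Big)\frac{m_1}{(k-1)m_{\min M}}=\frac{m_1}{k\,m_{\min M}}.$$

If $1\in M$, the required bound is $2c/(k+1)$, with $c=1$ for $\nu$ and $c=\frac{k+1}{2k}$ for $\kappa$. For $M=\{1\}$, the leading branch provides it. Otherwise, let $s$ be the second smallest element of $M$ and let $\rho=m_1/m_s$. The two branches together provide at least
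$$\frac{\rho}{k+1}+\frac2{k+1}\min\Big\{c,\frac1{2\rho}\Big\}\ge\frac{2c}{k+1},$$
because $\rho+1/\rho\ge2$. ∎

Rounding a plan is costly only for types with few units. We schedule those types exactly by dynamic programming, as in interval scheduling on a fixed number of machines (Arkin and Silverberg 1987).

**Algorithm $\mathcal P$ Description.** Fix $\delta\in(0,1)$ and write $u_a=m_1+\dots+m_a$.

1. Find the least $a\ge0$ such that $a=k$ or $\delta m_{a+1}\ge u_a+k2^k$. Let $D'$ be the set of demands requesting some type $r\le a$.
2. Route the $u_a$ units of types $1,\dots,a$ optimally on $D'$, ignoring requests for other types. Send one unit of every type $p>a$ along each of these routes.
3. If $a<k$, solve the relaxation on $D\setminus D'$ and apply Lemmas 1 and 2 to types $a+1,\dots,k$. For every $(r,Z)$, send $\lceil(1-\delta)\nu(r,Z)\rceil$ teams with types $Z$ along chains $C_{r,j}$, using each pair $(r,j)$ at most once. Keep the best outcome of the random choices.

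**Theorem 2.** For every fixed $k$ and $\epsilon>0$, Algorithm $\mathcal P$ with sufficiently small $\delta$ is a $\big(\frac{k+1}2+\epsilon\big)$-approximation algorithm for instances with a common starting location.

*Proof.* By the minimality of $a$, the number $u_a$ is bounded in terms of $k$ and $\delta$. Step 2 processes the demands in order of start time and records the last demand served by each unit. This takes time $|D|^{O(u_a+1)}$. Step 3 has polynomially many outcomes for fixed $k$.

Step 3 uses at most $(1-\delta)m_p+k2^k\le m_p-u_a$ units of each type $p>a$. Thus enough units and chains are available. Step 2 earns at least as much on $D'$ as an optimal solution does. Step 3 gives each remaining demand coverage at least $2(1-\delta)/(k+1)$. The total reward is therefore at least $2(1-\delta)OPT/(k+1)$. ∎

**Corollary 1.** Under (H), for every fixed $k\ge2$, the infimum of the approximation ratios attainable for $mRmD$ with a common starting location is $(k+1)/2$.

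The running time of Algorithm $\mathcal P$ is not polynomial in $k$. The next algorithm avoids this by using at most two leaders at a time. For $r<s$, say that $s$ *yields* to $r$ if $(r+1)m_r\le2m_s$.

**Algorithm $\mathcal Q$ Description.** Return the best outcome among the following solutions.

- $\mathrm{Solo}(r)$. For $j\le m_r$, send unit $j$ of every type, if it exists, along $C_{r,j}$.
- $\mathrm{Duo}\{r,s\}$, for $r<s$. Place the chains of $r$, in order, in the odd-numbered slots and those of $s$ in the even-numbered slots, or the reverse, according to a fair coin.
  - Unit $j$ of every type other than $r$ and $s$ takes the chain in slot $j$.
  - Type $r$ takes its own chains, and so does $s$ if it does not yield to $r$.
  - If $s$ yields to $r$, its unit $j$ takes slot $j$ whenever that slot is occupied. Its remaining units take its own first chains that it has not yet taken.

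**Theorem 3.** Algorithm $\mathcal Q$ is a $\frac{k+5}2$-approximation algorithm for instances with a common starting location, with $k$ part of the input.

*Proof.* Each solution depends on at most two lists and one coin, so all outcomes can be enumerated. Give each Solo weight 3 and each Duo weight 1. The total weight is $k(k+5)/2$, so it suffices to show that every demand has weighted coverage at least $k$.

Let $M$ be its set of types and let $r=\min M$. Yielding to a type $o$ removes type $r$ from at most $m_o$ of its chains. If $o^*$ is the largest type to which $r$ yields, the total loss of coverage is at most $o^*m_{o^*}/m_r\le2$. We ignore this loss for now. $\mathrm{Solo}(r)$ contributes 3, and we will find a further contribution of at least 1 for each of the other $k-1$ types. The total is then at least $3+(k-1)-2=k$.

If $M=\{r\}$, each $\mathrm{Duo}\{r,o\}$ contributes 1. Otherwise, let $s$ be the second smallest element of $M$. Put $\rho=m_r/m_s$ and $\xi=\min\{1,1/(2\rho)\}$, so that $\xi+\rho/2\ge1$.

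*Types $o\notin M$.* In $\mathrm{Duo}\{r,o\}$, the chains of $r$ in the first $m_s$ slots give coverage $\xi$. In $\mathrm{Duo}\{s,o\}$, the chains of $s$ in the first $m_r$ slots give $\rho/2$. There are at least $s-2\ge r-1$ such types $o$.

*Types $p\in M$ with $p>s$.* Using the first $m_r$ slots, $\mathrm{Solo}(p)$ and the solutions $\mathrm{Duo}\{p,o\}$ with $o\notin M$ contribute at least
$$\Big(3+\frac{s-2}2\Big)\frac{m_r}{m_p}\ge\frac{(s+1)m_r}{2m_p}.\tag{1}$$
If $p$ does not yield to $r$, then (1) exceeds 1. If it does, $\mathrm{Duo}\{r,p\}$ contributes $\xi$. In that case, either $p$ yields to $s$ and $\mathrm{Duo}\{s,p\}$ contributes $\rho/2$, or (1) exceeds $\rho$.

*Type $s$.* $\mathrm{Solo}(s)$ contributes $3\rho$, so assume $\rho<1/3$ and hence $\xi=1$. If $s$ yields to $r$, then $\mathrm{Duo}\{r,s\}$ contributes 1. Otherwise $\rho>2/(r+1)$. Each type outside $M$ then has an unused surplus of $\rho/2$, and $3\rho+(r-1)\rho/2>1$. ∎

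**Remark 1.** If all $m_r$ are equal, the ratio $(k+1)/2$ is attained with $k$ part of the input. The $k$ Solos, together with the solution in which every type takes its own chains, give every demand total coverage at least 2.

## 7. Extension

We now allow arbitrary starting locations. Call a demand *available* if it is unmet and each type it requests has an unused unit that can reach it on time.

**Algorithm $\mathcal G$ Description.** While an available demand exists, find a nonempty chain of available demands of maximum reward. For each type requested on the chain, send along it an unused unit that can reach the first demand requesting that type.

**Theorem 4.** Algorithm $\mathcal G$ is a $(k+1)$-approximation algorithm for all instances of $mRmD$.

*Proof.* We adapt the usual exchange argument for greedy algorithms (Fisher et al. 1978). Each round is a longest-path computation and meets its whole chain. Fix an optimal solution, and consider a demand that it meets and the algorithm does not. This demand is unavailable at the end, so the algorithm has used one of its optimal units. Charge the demand to the first such unit used.

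The demands charged to one unit form a chain, and all of them were available at the start of the round that used the unit. Their reward is thus at most the reward of that round. Each round uses at most $k$ units, so the charged demands are worth at most $k$ times the algorithm's reward. ∎

## 8. Conclusions

We determined, under (H), the approximation threshold of $mRmD$ with a common starting location for every fixed number of types. Three questions remain open. The first is whether (H) can be replaced by $\mathrm P\ne\mathrm{NP}$. The second is whether the ratio $(k+1)/2$ is attainable for unequal $m_r$ when $k$ is part of the input. The third is the threshold for arbitrary starting locations, which lies between $(k+1)/2$ and $k+1$ under (H).

## Appendix. Proof of Theorem 1

We reduce from 3-coloring a graph $\Gamma$ on $n$ vertices. Fix $k\ge2$, an integer $t\ge1$, and a small $\eta>0$. Throughout, $n$ is sufficiently large, and implicit constants may depend on $k$, $t$, and $\eta$. Put
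$$h=\lceil n^{1/t}\rceil,\qquad N=2th,\qquad T=2\lceil\log^2h\rceil,\qquad Q=2^{h^6}.$$
Let $\mathbb F$ be a field of prime order $q\in[2^{h^3},2^{h^3+1}]$. After adding isolated vertices, we take the vertex set of $\Gamma$ to be $[h]^t$.

### A.1. Polynomial Encoding

**Lemma 3.** One can construct a system of polynomial equations in $z\in\mathbb F^N$ and $b=O(h^2)$ unknowns with the following properties.

1. $\Gamma$ is 3-colorable if and only if some polynomials in $z$ of degree at most $6t$, substituted for the unknowns, satisfy the system identically.
2. After any substitution of polynomials of degree at most $6t$, each equation has degree at most $18t$.
3. At each point $z$, the system has a solution in $\mathbb F^b$.

*Proof.* Split $z$ into blocks $z^1,\dots,z^{2t}$ of length $h$. The set $\Omega$ of points whose blocks are all standard basis vectors corresponds to the ordered pairs of vertices. It is the common zero set of the family $\mathcal Z$ consisting of the polynomials $z^a_iz^a_j$ for $i\ne j$ and $\sum_iz^a_i-1$.

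We claim that a polynomial of degree at most $4t$ that vanishes on $\Omega$ equals $\sum_{\zeta\in\mathcal Z}\zeta P_\zeta$ with $\deg P_\zeta\le6t$. Work modulo $\mathcal Z$. Multiply each monomial by the sum of every block that it omits. Delete the monomials containing two distinct variables of one block. Then lower the powers within each block using
$$z_i^2-z_i=z_i\Big(\sum_jz_j-1\Big)-\sum_{j\ne i}z_iz_j.$$
No degree exceeds $6t$. The remainder is a linear form in each block, so its coefficients are its values on $\Omega$, which are zero.

Let $\mathrm{EQ}$ and $\mathrm{ADJ}$ be the forms, linear in each block, that indicate equality and adjacency on $\Omega$. Introduce unknowns $A$ and $A'$, and require each of
$$A^3-A,\qquad \mathrm{EQ}\cdot(A-A'),\qquad \mathrm{ADJ}\cdot(A^2+AA'+A'^2-1)\tag{2}$$
to equal $\sum_\zeta\zeta P_\zeta$, with separate unknown multipliers for the three expressions. With further unknowns, also require
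$$A=\sum_iz_i^aB_{a,i}\ \ (a\le t),\qquad A'=\sum_iz_i^aB_{a,i}\ \ (a>t),$$
$$\hat A=(z^1_1)^{5t}A,\qquad \hat A'=(z^1_1)^{5t}A'.$$

In a polynomial solution of degree at most $6t$, we have $\deg A\le t$, and every monomial of $A$ meets each of the first $t$ blocks. Hence $A$ depends only on those blocks. Likewise, $A'$ depends only on the last $t$ blocks. By (2), they define the same map from the vertices to $\{-1,0,1\}$. On this set, $\alpha^2+\alpha\alpha'+\alpha'^2=1$ holds exactly when $\alpha\ne\alpha'$, so the map is a proper coloring.

Conversely, given a proper coloring, use the colors as the coefficients of block-multilinear forms $A$ and $A'$, and apply the claim. This proves property 1. Property 2 is immediate.

For property 3 at $z\notin\Omega$, take $A=A'=0$ and solve for the multipliers using some $\zeta$ with $\zeta(z)\ne0$. At $z\in\Omega$, take equal colors if the two vertices coincide and distinct colors otherwise. The remaining equations are solvable in both cases. ∎

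For $1\le\ell\le T$, let $X_\ell$ be the set of linear subspaces of $\mathbb F^N$ of dimension $T+1-\ell$. A *label* in layer $\ell$ consists of a subspace $x\in X_\ell$ and a polynomial map $g:x\to\mathbb F^b$ of degree at most $6t$ that solves the system at every point of $x$. The restriction of a label to a nonzero subspace is a label. We call a pair $y\subset x$ *incident*.

Each subspace has at most $q^{b(T+1)^{6t}}\le Q$ labels. Any two layers have at most $q^{2NT}\le Q$ incident pairs. We use two known facts.

**Fact 1.** For $0\le j<i\le N/2$, the normalized incidence operator between the $i$-dimensional and $j$-dimensional subspaces of $\mathbb F^N$ has second singular value at most $\lambda:=q^{-1/2}$. Hence a uniform incident pair lies in two given sets, of densities $\alpha$ and $\alpha'$, with probability at most $\alpha\alpha'+\lambda\sqrt{\alpha\alpha'}$.

For $j=i-1$, the spectrum of the Grassmann graph (Brouwer et al. 1989, Theorem 9.3.3) gives the squared singular value
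$$\frac{q(q^{i-1}-1)(q^{N-i}-1)}{(q^i-1)(q^{N-i+1}-1)}\le\frac1q.$$
The general case follows by composition.

**Fact 2** (Harsha et al. 2024, Theorem 1.5). There is an absolute constant $\gamma_0>0$ with the following property. Let $F:\mathbb F^N\to\mathbb F$, and assign to each affine line a polynomial of degree at most $d$. Suppose that, at a random point of a random line, this polynomial agrees with $F$ with probability at least $\epsilon_1$, where $\epsilon_1>\epsilon_0>(d/q)^{\gamma_0}$. Then some $N$-variate polynomial of degree at most $d$ agrees with $F$ on at least an $\epsilon_1-\epsilon_0$ fraction of the points.

Given a set $\Lambda$ of labels, call an incident pair $y\subset x$ *consistent* if $\Lambda$ contains a label on $x$ together with its restriction to $y$.

**Lemma 4.** Suppose that $\Gamma$ is not 3-colorable and that $\Lambda$ has at most $ke^T|X_\ell|$ labels in each layer $\ell$. Then, between any two layers, at most an $e^{-3T}$ fraction of the incident pairs is consistent.

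*Proof.* Suppose otherwise. Discard the subspaces with more than $e^{5T}$ labels in $\Lambda$. They form at most a $ke^{-4T}$ fraction of each layer. On each remaining subspace $x$, choose one of its labels $g_x\in\Lambda$ at random, if it has any. For some choice, $g_x|_y=g_y$ holds on at least a fraction $c=e^{-14T}$ of the incident pairs.

For $z\ne0$, let $F(z)$ be the most frequent value of $g_x(z)$ among the subspaces $x\ni z$ of the larger dimension. Where this is undefined, let $F(z)$ be any solution at $z$. Thus $F$ solves the system at every point.

Fix $z\ne0$, and partition the labeled subspaces through $z$ in both layers by their value at $z$. Apply Fact 1 in $\mathbb F^N/\langle z\rangle$ to each value and sum. The probability that $g_x(z)=g_y(z)$ is then at most $\Pr_{x\ni z}[g_x(z)=F(z)]+\lambda$. Averaging over $z$ gives
$$\Pr_{z\ne0,\ x\ni z}[g_x(z)=F(z)]\ge c/2.$$

To each line that misses the origin, assign the restriction of $g_x$ for a random $x$ containing it. Use arbitrary polynomials in all remaining cases. By symmetry, a random point $z$ of a random such line yields a uniform pair $(z,x)$. At most a $1/q$ fraction of the lines meets the origin. Hence some assignment agrees with $F$ with probability at least $c/3$.

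By Fact 2, for each $\beta\in\mathbb F^b$ the function $\langle\beta,F\rangle$ agrees with a polynomial of degree at most $6t$ on a set $S_\beta$ of density at least $c/6$. Choose $\beta_1,\dots,\beta_b$ independently and uniformly. By Jensen's inequality, $\bigcap_iS_{\beta_i}$ has expected density at least $(c/6)^b$. The vectors fail to form a basis with probability at most $2/q$. Thus $F$ agrees with a polynomial map of degree at most $6t$ on a set of density at least
$$(c/6)^b-2/q>18t/q,$$
where we used $Tb=o(h^3)$. By the Schwartz–Zippel lemma, this map satisfies the system identically. This contradicts Lemma 3. ∎

### A.2. Construction of the Instance

**Pattern.** Identify the types with the residues modulo $k$. The *pattern* is the directed graph on the integer pairs $(i,j)$ with
$$i\le j\le i+k,\qquad 1\le i+j\le T,$$
whose arcs increase one coordinate by one. Node $(i,j)$ lies in layer $i+j$ and has the type set $\{i\bmod k,\ j\bmod k\}$.

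The pattern has $(k+1)T/2$ nodes, with at most $k$ in each layer. The nodes containing a given type $r$ form a directed path through all layers:
$$\dots,(r,r),(r,r+1),\dots,(r,r+k),(r+1,r+k),\dots,(r+k,r+k),\dots$$

**Nodes.** Let $E_\ell$ be the number of incident pairs between layers $\ell$ and $\ell+1$. Put
$$m=Q^4\prod_{\ell<T}E_\ell\le2^{h^7},\qquad \mu_\ell=m/|X_\ell|.$$
To form a random graph $H$, replace each pattern node in layer $\ell$ by a *fiber* of $m$ nodes, with $\mu_\ell$ of them lying above each $x\in X_\ell$. Write $x(v)$ for the subspace below node $v$.

**Arcs.** Replace each pattern arc from layer $\ell$, independently, by a perfect matching between its two fibers. Create $m/E_\ell$ arcs for each incident pair $y\subset x$. For each $x$, attach the corresponding tails to the nodes above $x$ by a uniform bijection. Do the same, independently, for the heads above each $y$.

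**Demands and resources.** Create a demand $(v,g)$ for every node $v$ and every label $g$ on $x(v)$. It has reward one and duration one, and it requests the types of its pattern node. There are $m$ units of each type.

Join $(u,g)$ to $(v,g|_{x(v)})$ for every arc $uv$ of $H$. The travel time between two demands is $T\min\{\mathrm{dist},T\}$, where dist is their distance in this undirected graph. The starting location is at distance $T^2$ from every demand. Demands in layer $\ell$ start at time $T^2+(T+1)\ell$.

These travel times form a metric. Two demands that are $a\ge1$ layers apart can be served in succession exactly when their graph distance is $a$. Hence
$$(u,g)\prec(v,g')\iff H\text{ has a directed path from }u\text{ to }v\ne u,\text{ and }g'=g|_{x(v)}.$$
The instance can be generated in time $2^{O(h^7)}$, up to negligible sampling error.

If $\Gamma$ is 3-colorable, take a polynomial solution from Lemma 3 and choose its restriction at every node. The pattern path of each type lifts to $m$ disjoint paths that cover its fibers. All chosen demands can therefore be met, and
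$$OPT\ge\tfrac{k+1}2\,mT.\tag{3}$$

### A.3. Properties of the Random Graph

Let $p(u,v)$ be the probability that $uv$ is an arc. For incident subspaces in adjacent fibers,
$$p(u,v)=\frac{m}{E_\ell\,\mu_\ell\,\mu_{\ell+1}}\le\frac Qm.$$
Between adjacent fibers, $p$ is the transition matrix that picks a uniform hyperplane of $x(u)$ and then a uniform node above it. It is doubly stochastic, and its second singular value is at most $\lambda$ by Fact 1.

Every set $J$ of potential arcs satisfies
$$\Pr[J\subseteq H]\le\prod_{uv\in J}8p(u,v).\tag{4}$$
Indeed, a uniform bijection on $\mu$ elements takes $j$ prescribed values with probability at most $(\mu-j)!/\mu!\le(e/\mu)^j$. Each member of $J$ can be realized by $m/E_\ell$ of the created arcs. Summing over these choices and using $e^2<8$ gives (4).

Suppose that a set of potential arcs has total $p$-weight $W$, and let $Z$ be the number of them that are present. By (4), $\mathbb E\binom Zj\le(8W)^j/j!$. Hence
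$$\mathbb E\,e^{\theta Z}\le\exp(8e^\theta W)\qquad(\theta\ge0).\tag{5}$$

The *cycle rank* of a graph is the number of its arcs outside a spanning forest, ignoring directions.

**Lemma 5.** There is a constant $\sigma>0$ such that the following holds with probability $1-o(1)$. Every subgraph of $H$ with $s$ nodes, at most $\sigma m$ of them in each fiber, has cycle rank at most $\eta s+\sqrt m$.

*Proof.* Define $\sigma$ by $32e\sigma/\eta=256^{-1/\eta}$. A *witness* of size $s$ is a tree on $s$ nodes, at most $\sigma m$ per fiber, together with $j=\lceil\eta s\rceil$ further arcs on these nodes. Give each potential arc the weight $8p$, and each subgraph the product of its arc weights.

The weights at any node sum to at most 32, and there are at most $4^s$ rooted plane trees on $s$ nodes. So the trees on $s$ nodes have total weight at most $kTm\cdot128^s$.

Fix the node set of such a tree, and let $W$ be the sum of the weights of the potential arcs inside it. The singular value bound gives $W\le16(\sigma+\lambda)s\le32\sigma s$. Also, $W\le8s^2Q/m$. The choices of $j$ further arcs have total weight at most
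$$\frac{W^j}{j!}\le\frac{8s^2Q}m\Big(\frac{32e\sigma}\eta\Big)^{j-1}\le\frac{8s^2Q}m\,256^{1/\eta-s}.$$
By (4), the expected number of witnesses of size $s$ is $O(TQs^22^{-s})$. Since $\sqrt m\ge Q^2$, Markov's inequality shows that the sizes of all witnesses sum to at most $\sqrt m/2$ with probability $1-o(1)$.

A component with $s'$ nodes has cycle rank at most $2s'$. If its cycle rank exceeds $\eta s'$, it contains a witness of size $s'$. Summing over the components proves the lemma. ∎

Given a feasible solution, extend the route of each unit to a directed path of $H$ through all $T$ layers. Idle units receive arbitrary paths. From its first demand onward, a unit *carries* the restriction of that demand's label to its current subspace. In particular, it carries the label of every demand that it serves.

A node has a *collision* if two units enter it by different arcs and carry the same label there.

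**Lemma 6.** If $\Gamma$ is not 3-colorable, then with probability $1-o(1)$ every feasible solution has collisions at only $O(m\log h)$ nodes.

*Proof.* The *frequency* of a label in layer $\ell$ is the number of units carrying it, divided by $\mu_\ell$. Class 0 consists of the labels of frequency greater than $e^{-T}$. For $a\ge1$ and $\theta=2^{a-1}T$, class $a$ consists of those with frequency in $(e^{-2\theta},e^{-\theta}]$. Positive frequencies are at least $1/m$, so only $O(\log\log m)=O(\log h)$ classes occur.

Call a collision *old* if both units carried a label of its class in an earlier layer. In each class, at most $km$ nodes have a collision that is not old. It remains to bound the nodes with old collisions by $O(m)$ per class.

*Class 0.* Fix a directed pattern path and an incident pair $y\subset x$ in its end layers. Let $E$ be the number of incident pairs between these layers. Let $Z$ count the lifts of the path in $H$ that start above $x$ and end above $y$.

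The products of the $p$-weights along the potential lifts sum to $m/E$. Distinct lifts in $H$ are disjoint, so (4) gives $\mathbb E\binom Zj\le(8^Tm/E)^j/j!$. Hence $\mathbb E\,2^Z\le\exp(8^Tm/E)$, and
$$\Pr[Z>2\cdot8^Tm/E]\le e^{-m/Q}.$$
There are at most $kT^22^T$ pattern paths and at most $Q$ pairs for each. So, with probability $1-o(1)$, none of these events occurs.

The labels of class 0 satisfy the hypothesis of Lemma 4. A node with an old collision of class 0 ends a directed path whose end subspaces form a consistent pair. The number of such nodes is thus at most
$$kT^22^T\cdot2\cdot8^Te^{-3T}m\le m.$$

*Class $a\ge1$.* We take a union bound over descriptions that do not depend on the matchings. Choose a set $\Lambda$ with at most $ke^{2\theta}|X_\ell|$ labels in each layer $\ell$. There are at most $TQ^2\le m$ labels in all, so there are at most $e^m$ choices.

A *token* consists of a node, a label in $\Lambda$ on its subspace, and a pattern path from its fiber to layer $T$. There are at most $Tk^2me^{2\theta}2^T\le me^{3\theta}$ possible tokens. Hence there are at most $e^{4\theta km}$ multisets of at most $km$ tokens. Fix one. Each token follows the lift of its pattern path and carries the restrictions of its label.

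Reveal the matchings layer by layer. At a pattern node in layer $\ell$ with two incoming arcs, reveal the first matching and move the tokens that use it. Call a potential arc $uv$ of the second matching *dangerous* if both of the following hold:

- A token at $u$ is about to use this matching, and its label restricted to $x(v)$ is carried by a token that has just arrived at $v$.
- At most $e^{-\theta}\mu_\ell$ of the tokens that have just arrived in this fiber carry that restricted label.

A given token makes at most $e^{-\theta}\mu_\ell$ arcs dangerous above each hyperplane. These arcs therefore have total $p$-weight at most $e^{-\theta}$.

Let $Z$ be the total number of dangerous arcs that appear in $H$. Apply (5) conditionally to each second matching. The tokens make at most $kmT$ moves, so
$$\mathbb E\,e^{\theta Z}\le e^{8kmT}\le e^{8\theta km},\qquad \Pr[Z>14km]\le e^{-6\theta km}.$$
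With probability $1-o(1)$, we thus have $Z\le14km$ for all classes, all $\Lambda$, and all multisets.

For a given solution, let $\Lambda$ be its class $a$. Start a token wherever a unit first carries a label in $\Lambda$, with that unit's remaining pattern path. Every node with an old collision of class $a$ is entered by a dangerous arc. There are therefore at most $14km$ such nodes. ∎

### A.4. Bounding the Reward

Lemma 6 will control the nodes visited by few units. For the other nodes, we combine Lemma 5 with the following bound.

**Lemma 7.** Consider $P$ directed paths, each with a sign $\pm1$, in an oriented forest. Let $\delta(e)$ be the sum of the signs of the paths through arc $e$. Then
$$\sum_v\Big(\sum_{e\text{ into }v}|\delta(e)|-\Big|\sum_{e\text{ into }v}\delta(e)\Big|\Big)\le2P.$$

*Proof.* Root each component, and call an arc *rising* if it points toward the root. Let $a(v)$ be the number of paths starting at $v$ plus the number whose closest node to the root is $v$. Then $\sum_va(v)=2P$. Let $c(v)$ be the sum of $|\delta(e)|$ over the rising arcs into $v$.

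If a rising arc $e^*$ leaves $v$, then all arcs into $v$ are rising, and $\delta(e^*)$ differs from their signed sum by at most $a(v)$. The term of $v$ is thus at most $c(v)-|\delta(e^*)|+a(v)$.

Otherwise, $c(v)\le a(v)$, and at most one arc into $v$ is not rising. The term of $v$ is then at most $2c(v)\le c(v)+a(v)$. When we sum over $v$, the contributions of the rising arcs cancel. ∎

Now suppose that $\Gamma$ is not 3-colorable and that the conclusions of Lemmas 5 and 6 hold. Fix a feasible solution. Let the *loads* $L(v)$ and $L(e)$ be the numbers of units through a node and an arc, and let $L_r$ count the units of type $r$. Then $\sum_vL(v)=kmT$.

**Charges.** Charge a unit whenever it raises a pattern coordinate to a value congruent to its own type. On any path, this happens at most $T/k+2$ times. There are thus at most $mT+2km$ charges in total.

Layer 1 yields a reward of at most $km$. The *excess* of a later node is the number of demands met there minus the charges on the arcs entering it. Hence
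$$\text{reward}\le mT+3km+\sum_v\operatorname{excess}(v).\tag{6}$$

Demands at the same node use distinct units. If the node has a single type, every arriving unit of that type is charged, so its excess is at most zero.

If the node lies above $(i,j)$ and has two types, let $e_1$ and $e_2$ be its incoming arcs that raise the first and second coordinate, respectively. The charges on these arcs number $L_i(e_1)+L_j(e_2)$. A met demand with no charged unit causes a collision. Thus the excess is at most zero unless the node has a collision.

Moreover, at most $\min\{L_i(v),L_j(v)\}$ demands are met at such a node. Writing $\delta=L_i-L_j$, we obtain
$$\operatorname{excess}(v)\le\chi(v):=\max\big\{0,\min\{\delta(e_2),-\delta(e_1)\}\big\}.\tag{7}$$

**Load ranges.** Let $I=\lfloor\frac18\log_2T\rfloor$. For $K\in\{2^{I+1},\dots,2^{2I}\}$, call $v$ *light* if $L(v)\le K$, *heavy* if $L(v)>KQ$, and *medium* otherwise.

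An arc from a light node to a medium node $v$ has load at most $K<L(v)$. An arc from a heavy node $u$ to a medium node has load at most $KQ<L(u)$. Summed over the powers of two $K$, these bounds total at most $2L(v)$ and $2L(u)$, respectively. In-degrees and out-degrees are at most two. We may therefore fix $K$ so that the arcs entering the medium nodes from other nodes have total load at most $8kmT/I$.

There are at most $kmT/(KQ)$ heavy nodes, each with at most $Q$ demands. Their total excess is $o(mT)$.

By Lemma 6, the total excess of the light nodes is $O(Km\log h)$. This is $O(mT^{3/4})$, because $K\le T^{1/4}$ and $\log h\le\sqrt T$.

**Medium nodes.** Each fiber has at most $km/K\le\sigma m$ medium nodes. Let $\Phi$ be a spanning forest of maximum load in the subgraph that they induce.

By Kruskal's algorithm, the number of omitted arcs of load at least $j$ equals the cycle rank of the subgraph formed by the medium arcs of load at least $j$. Every node of that subgraph has load at least $j$. Summing Lemma 5 over $j=1,\dots,KQ$ bounds the total omitted load by $\eta kmT+KQ\sqrt m$.

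Let $Y$ be the total load of the arcs outside $\Phi$ that enter medium nodes. Since $Q\sqrt m\le m$,
$$Y\le\frac{8kmT}I+\eta kmT+Km=(\eta k+o(1))mT.$$

Break the paths of the units into their maximal subpaths in $\Phi$. Each begins in layer 1 or just after an arc counted by $Y$, so there are at most $km+Y$ of them.

For each pair of types, give their subpaths opposite signs and apply Lemma 7. All terms in that lemma are nonnegative. At a node with these two types and with both incoming arcs in $\Phi$, the term is at least $2\chi(v)$. Each type belongs to fewer than $k$ pairs, so $\chi$ sums to at most $k(km+Y)$ over all such nodes.

At every other medium node with two types and outside layer 1, $\chi(v)$ is at most the load of an incoming arc outside $\Phi$. These nodes contribute at most $Y$.

Substituting the three ranges into (6) gives
$$OPT\le\big(1+k(k+1)\eta+o(1)\big)mT.\tag{8}$$

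**Completing the proof.** For sufficiently small $\eta$, the ratio between (3) and (8) exceeds $\frac{k+1}2-\epsilon$. An algorithm with that approximation ratio would therefore decide 3-colorability, with bounded error, in time $2^{O(n^{7/t})}$. Since $t$ is arbitrary and 3-colorability is NP-complete, this contradicts (H). ∎
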